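# Estimation of an Analytic Hazard Rate Function and its Derivatives Beyond the Last Observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a hazard rate function λ and its derivatives can be estimated beyond the last observation. The hazard rate is assumed to be holomorphic in a sector and to satisfy a doubling bound there. Independent right censoring is arbitrary. At every age x with xλ(x) ≥ 1/ln n, the local minimax value of the truncated relative mean-square error is exp(−U(x)), where U is the least nonnegative superharmonic majorant of the logarithm of the expected number at risk. This holds up to constants, powers of 1+U, and logarithmic factors in the sample size n. Interval estimators with guaranteed level attain the same accuracy. For Weibull-type tails we find the exponent explicitly, the range of ages where consistent estimation is possible, and a sharp threshold for estimating the reliability function. At Weibull laws of shape less than one, these asymptotic results also hold in the class of completely monotone hazard rates.**

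## I. Introduction

Technical systems are often required to work longer than any of their elements has been observed on test. Service life is then assigned by extrapolation, usually from a fitted parametric law. We ask how much extrapolation the data can support when no parametric law is assumed.

For a lifetime with density $f$ and reliability function $s$, the hazard rate function and the cumulative hazard are

$$\lambda(x)=\frac{f(x)}{s(x)},\qquad \Lambda(x)=\int_0^x\lambda(t)\,dt=-\ln s(x). \tag{1}$$

Fuks and Koshkin [1] constructed smooth kernel estimators of the triplet $\{\lambda,\lambda',\lambda''\}$ and studied interval estimators and mean-square errors (MSEs) at a fixed point. One of their reasons for smoothing $s$ is that the empirical version of (1) is undefined after the last failure. Smoothing defines the ratio there but does not make it informative. For example, the Laplace-smoothed reliability function with bandwidth $a_n$ has hazard rate $1/a_n$ in that region, whatever the data.

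Differentiability alone cannot solve this problem, since a smooth bump placed beyond the data leaves no trace in them. We therefore consider infinite-dimensional classes of analytic hazard rates, and find the attainable accuracy at each member and under each censoring law.

As an illustration, let the lifetimes be standard exponential and uncensored, and let the statistician know only that $\lambda$ belongs to our class for the right half-plane. The last failure occurs near $\ln n$. Our results give the following picture.

- At the age $u\ln n$, the optimal MSE for each member of the triplet is $n^{-V(u)+o(1)}$, where
$$V(u)=\begin{cases}1-u,&u\le 2/\pi,\\[2pt] \dfrac2\pi\arcsin\dfrac{2}{\pi u}-u+\sqrt{u^2-\dfrac4{\pi^2}},&u>2/\pi.\end{cases} \tag{2}$$
In particular, $V(1)\approx0.21$ and $V(2)\approx0.10$.
- The triplet can be estimated consistently up to ages $o(\ln^2 n)$, and no further.
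- The reliability $s(x)$ can be estimated with vanishing relative error at $x=\gamma\ln^2n/\ln\ln n$ if $\gamma<1/(2\pi^2)$. It cannot if $\gamma>1/(2\pi^2)$.

Optimality and impossibility are meant in the local minimax sense defined below.

## II. Construction of Estimators

Let $X_1,\dots,X_n$, $n\ge3$, be independent finite lifetimes with hazard rate $\lambda$. Let the censoring times $W_i\in(0,\infty]$ be independent, identically distributed, and independent of the lifetimes. We observe $Z_i=\min(X_i,W_i)$ and $\Delta_i=I(X_i\le W_i)$. Put $L=\ln n$ and

$$Y(t)=\sum_{i=1}^n I(Z_i\ge t),\qquad H(t)=\mathbf P(Z_1\ge t),\qquad \widehat\Lambda(t)=\sum_{Z_i\le t}\frac{\Delta_i}{Y(Z_i)}.$$

Thus $Y$ is the number at risk and $\widehat\Lambda$ is the Nelson–Aalen estimator.

Fix $0<\varphi\le\pi$. Let $\Sigma=\{z\ne0:|\arg z|<\varphi\}$ and $p=\pi/(2\varphi)$, so that $z\mapsto z^p$ maps $\Sigma$ onto the right half-plane.

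**Definition.** *The class $\mathcal A(\varphi,M)$, $M\ge1$, consists of the positive functions $\lambda$ on $(0,\infty)$ that are integrable at zero and extend holomorphically to $\Sigma$ with*

$$|\lambda(z)|\le M\lambda(t)\quad\text{whenever}\quad t/2\le|z|\le2t.$$

This class is a convex cone, so it is closed under series connection of independent elements. For instance, $\mathcal A(\pi/2,4)$ contains the Weibull hazards of shape at most 3, the Pareto hazards $\gamma/(1+t)$, and all their positive combinations, including bathtub-shaped ones. Iterating the definition gives

$$|\lambda(z)|\le M\lambda(t)\max(|z|/t,\ t/|z|)^{\log_2M},\qquad z\in\Sigma,\ t>0. \tag{3}$$

For $0<\alpha<1$, put $\ell=1+2\ln(2n/\alpha)$ and

$$\mathcal C_n=\Big\{\lambda_*\in\mathcal A(\varphi,M):\ |\Lambda_*(t)-\widehat\Lambda(t)|\le\frac{\ell}{\sqrt{Y(t)}}\ \text{ whenever }Y(t)\ge1\Big\}. \tag{4}$$

The interval estimator $I_r(x)$ of $\lambda^{(r)}(x)$, $r=0,1,2,\dots$, is the closure of $\{\lambda_*^{(r)}(x):\lambda_*\in\mathcal C_n\}$. The point estimator is its midpoint, or zero if $\mathcal C_n$ is empty. Neither uses a bandwidth, the censoring law, or the form of the tail.

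To describe their accuracy, let $\psi\ge0$ be a bounded nonincreasing function on $(0,\infty)$. Call $h$ *admissible* for $\psi$ if $h$ is nonnegative and superharmonic in $\Sigma$, and $h\ge\psi$ on $(0,\infty)$. With $\ln_+=\max(\ln,0)$, define

$$\mathcal R\psi(z)=\inf\{h(z):h\text{ admissible}\},\qquad U_N(x)=\mathcal R[\ln_+(NH)](x). \tag{5}$$

The quantity $e^{U_n(x)}$ will play the part of an effective number at risk at age $x$. It can be large even when $H(x)=0$. We write

$$U_-=U_{nL^{-8}}(x),\qquad U_+=U_{nL^{5}}(x).$$

Fix $\lambda\in\mathcal A(\varphi,M)$ and the censoring law. Let $\mathrm{KL}(\lambda,\lambda_1)$ be the Kullback–Leibler divergence between the laws of one observation. Define a neighborhood of $\lambda$ and the local minimax MSE by

$$\mathcal N_n=\{\lambda_1\in\mathcal A(\varphi,2M):\ \lambda/2\le\lambda_1\le2\lambda\text{ on }(0,\infty),\ \ n\,\mathrm{KL}(\lambda,\lambda_1)\le1/8\},$$

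$$R_{n,r}(x)=\inf_{\hat\theta}\sup_{\lambda_1\in\mathcal N_n}\mathbf E_{\lambda_1}\min\Big\{1,\ \frac{x^{2r}\,(\hat\theta-\lambda_1^{(r)}(x))^2}{\lambda^2(x)}\Big\}. \tag{6}$$

By Pinsker's inequality, the laws of the sample under $\lambda$ and under any $\lambda_1\in\mathcal N_n$ are within $1/4$ in total variation. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\varphi$, $M$ and $r$.

Let us compare this setting with earlier work. Kernel hazard estimators [1]–[3] and efficient estimators of analytic densities under censoring [4] concern ages inside the range of the data. Statistical estimation of analytic functions is surveyed in [5]. Extreme value methods [6] do go beyond the data, by assuming that the tail approaches a parametric form. Our classes impose no limiting form.

The closest results are deterministic. Power laws for analytic continuation from uniformly accurate data are discussed in [7], [8]. Brown and Grabovsky [9] found the exponent for completely monotone functions known on an interval. That exponent reappears below when the follow-up is finite. Batenkov, Demanet and Mhaskar [10] used weighted potential theory to extrapolate entire functions observed through a rapidly decaying window. Here the accuracy of the data has an arbitrary monotone profile, which is unknown and depends on the function being estimated.

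We borrow three classical ideas: Blaschke products as extremal functions [11], discretization of potentials [12], and superposition of equilibrium potentials [13].

## III. The Superharmonic Majorant

For $t>0$, put

$$\omega_t(z)=\frac2\pi\operatorname{Re}\arcsin\big((t/z)^p\big)\ \text{ on }\Sigma\setminus(0,t],\qquad \omega_t=1\ \text{ on }(0,t].$$

This is the harmonic measure of $(0,t]$. It is continuous and superharmonic in $\Sigma$, and harmonic off $(0,t]$. It tends to zero at infinity and at every nonzero boundary point of $\Sigma$. Near $z=t$ we have $1-\omega_t(z)\le C|z/t-1|^{1/2}$.

We use the extended maximum principle [14, Sec. 3.6]: in a domain with nonpolar boundary, a subharmonic function that is bounded above, and has nonpositive upper limits at all but finitely many boundary points, is nonpositive. Applied in $\Sigma\setminus(0,b]$, it gives the following comparison.

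**(P)** *Let $\Phi=\int\omega_t\,\mu(dt)$ for a finite measure $\mu$ on $(0,b]$. If $h\ge0$ is superharmonic in $\Sigma$ and $h\ge\Phi$ on $(0,b]$, then $h\ge\Phi$ in $\Sigma$.*

The operator $\mathcal R$ is monotone and positively homogeneous, and it commutes with dilations. Also, $\mathcal R(\psi+C)\le\mathcal R\psi+C$.

For $\kappa>0$, put $\rho=\kappa/p$, let $\Theta$ be uniform on $(0,\pi/2)$, and define

$$m_\rho=\mathbf E\sin^\rho\Theta,\qquad V_\kappa(u)=\mathbf E\Big(1-\frac{u^\kappa\sin^\rho\Theta}{m_\rho}\Big)_+,\qquad V_\infty(u)=\omega_1(u). \tag{7}$$

**Lemma 1.** *The majorant has the following properties.*

1) *On $(0,\infty)$, the function $\mathcal R\psi$ is nonincreasing and $\psi\le\mathcal R\psi\le\sup\psi$. Moreover, $\mathcal R\psi(z)\ge\mathcal R\psi(t)\,\omega_t(z)$ for $z\in\Sigma$ and $t>0$.*

2) *With $\psi^*(x)=\sup_{t\le x}(t/x)^p\psi(t)$, we have $\frac2\pi\psi^*(x)\le\mathcal R\psi(x)\le2\psi^*(x)$.*

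3) *On $(0,\infty)$, $\mathcal R[(1-t^\kappa)_+]=V_\kappa$ and $\mathcal R[I(t\le1)]=V_\infty$. As $u\to\infty$,*

$$V_\kappa(u)\sim a_\kappa u^{-p},\qquad a_\kappa=\frac{2\rho\,m_\rho^{1/\rho}}{\pi(1+\rho)},\qquad a_\infty=\frac2\pi. \tag{8}$$

*Proof.* 1) If $h$ is admissible and $q>1$, then $h(z/q)$ is admissible. Hence $\mathcal R\psi(qx)\le\mathcal R\psi(x)$. The constant $\sup\psi$ is admissible. Every admissible $h$ is at least $\mathcal R\psi(t)$ on $(0,t]$, so (P) gives the last inequality.

2) The lower bound follows from 1) and $\arcsin y\ge y$. For the upper bound, the harmonic function $\psi^*(x)\big(1+\operatorname{Re}(x/z)^p\big)$ is admissible.

3) The case of the indicator follows from (P). For finite $\kappa$, let $u_0=m_\rho^{1/\kappa}$ and $\Phi=\int_0^{u_0}\omega_t\,d(t/u_0)^\kappa$. Since $\omega_t(u)=\mathbf P(u\sin^{1/p}\Theta\le t)$, Fubini's theorem gives $\Phi=V_\kappa$ on $(0,\infty)$.

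By Jensen's inequality, $V_\kappa(u)\ge(1-u^\kappa)_+$, with equality for $u\le u_0$. So $\Phi$ is admissible, and by (P) it is the least admissible function. Finally, the substitution $\theta=m_\rho^{1/\rho}u^{-p}y$ in (7) gives

$$u^pV_\kappa(u)\to\frac2\pi m_\rho^{1/\rho}\int_0^1(1-y^\rho)\,dy=a_\kappa.\qquad∎$$

The next two lemmas show that $\mathcal R\psi$ describes how smallness on the axis propagates.

**Lemma 2.** *Suppose that $F$ is holomorphic in $\Sigma$, that $|F|\le1$ there, and that $|F|\le e^{-\psi}$ on $(0,\infty)$. Then, with $v=\mathcal R\psi(x)$,*

$$x^k|F^{(k)}(x)|\le C_{k,\varphi}(1+v)^{2k}e^{-v},\qquad k=0,1,\dots$$

*Proof.* Unless $F\equiv0$, the function $-\ln|F|$ is admissible. So $|F|\le e^{-v\omega_x}$ by Lemma 1. For a small $c$, the disc $|z-x|\le cx(1+v)^{-2}$ lies in $\Sigma$, and $v(1-\omega_x)\le1$ on it. Apply Cauchy's inequality in this disc. ∎

**Lemma 3.** *Suppose that $\psi\le K$, where $K\ge1$, and that $\psi=0$ on $(T,\infty)$. Then for every $x>0$ there is a convergent Blaschke product*

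$$B(z)=\prod_j\frac{z^p-t_j^p}{z^p+t_j^p},\qquad 0\le t_j\le T,$$

*such that*

$$|B(x)|\ge e^{-\mathcal R\psi(x)-1},\qquad |B(t)|\le2eK^2e^{-\psi(t)}\quad\text{for all }t>0. \tag{9}$$

*Proof.* The map $z\mapsto z^p$ reduces the problem to $p=1$. The Green function with pole at $\tau>0$ is then

$$g(z,\tau)=\ln\Big|\frac{z+\tau}{z-\tau}\Big|,\qquad\text{and}\qquad g(x,\tau)\ge2\min(\tau/x,\ x/\tau). \tag{10}$$

Take an admissible $h$ with $h(x)\le\mathcal R\psi(x)+1$. Replacing it by $\min(h,K\omega_T)$, we may assume that $h\le K\omega_T$.

Let $h_0$ be the balayage of $h$ onto $(0,T]$; see [15, Chs. 5, 7]. It is superharmonic, it is harmonic off $(0,T]$, and $0\le h_0\le h$. It equals $h$ on $(0,T]$, because a segment is not thin at any of its points. So $h_0$ is admissible.

Since $h_0\le K\omega_T$, the extended maximum principle shows that its greatest harmonic minorant is zero. The Riesz decomposition therefore gives $h_0=\int g(\cdot,\tau)\,\nu(d\tau)$ for a locally finite measure $\nu$ on $(0,T]$.

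Let $q:(0,\infty)\to[0,T]$ be the nonincreasing generalized inverse of $\tau\mapsto\nu([\tau,T])$. It carries Lebesgue measure on $\{q>0\}$ to $\nu$. As $g(\cdot,0)=0$,

$$\int_0^1\sum_{j\ge0}g(x,q(j+\theta))\,d\theta=h_0(x).$$

Choose $\theta\in(0,1)$ for which the sum is at most $h_0(x)$, and put $t_j=q(j+\theta)$. By (10), $\sum t_j<\infty$. So the product converges, and the first inequality of (9) holds.

Now fix $t>0$, and put $\delta=K^{-2}$ and $w=te^{i\delta}$. With $y=\ln(\tau/t)$,

$$g(w,\tau)=\frac12\ln\frac{\cosh y+\cos\delta}{\cosh y-\cos\delta}.$$

This function of $\tau$ is unimodal. It is at most $g(t,\tau)$, and its maximum is $\ln\cot(\delta/2)\le\ln(2K^2)$. Hence each upper level set of $g(w,q(\cdot))$ is an interval. The number of points $j+\theta$ in such an interval is at least its length minus one. Integrating over the levels, we obtain

$$-\ln|B(t)|\ge\sum_jg(w,t_j)\ge h_0(w)-\ln(2K^2)\ge\psi(t)\,\omega_t(w)-\ln(2K^2).$$

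If $\sin(a+ib)=e^{-i\delta}$, then $\sinh^2b=\cos^2a$, and so $\cos^2a=\sin\delta$. Therefore

$$1-\omega_t(w)=\frac2\pi\arcsin\sqrt{\sin\delta}\le\sqrt\delta=1/K.$$

Since $\psi\le K$, this proves the second inequality of (9). ∎

## IV. Interval Estimator

**Lemma 4.** *With probability at least $1-\alpha$, we have $|\widehat\Lambda(t)-\Lambda(t)|\le\ell/\sqrt{Y(t)}$ for all $t$ such that $Y(t)\ge1$.*

*Proof.* The process counting observed failures has intensity $Y\lambda$ [16]. For $1\le k\le n$ and $\eta=\pm\sqrt k/2$, consider the stochastic exponential

$$\mathcal E(t)=\exp\Big(-\eta\int_0^tI(Y\ge k)\,d\Lambda\Big)\prod_{Z_i\le t,\ Y(Z_i)\ge k}\Big(1+\frac{\eta\Delta_i}{Y(Z_i)}\Big).$$

It is a positive local martingale starting at one. By Ville's inequality, with probability at least $1-\alpha$ all these $2n$ processes stay below $2n/\alpha$.

The values of $Y$ at the observed failures are distinct. Also, $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\sum_{j\ge k}j^{-2}\le2/k$. So, when $Y(t)\ge k$,

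$$\ln\mathcal E(t)\ge\eta\big(\widehat\Lambda(t)-\Lambda(t)\big)-1/2.$$

It remains to take $k=Y(t)$. ∎

**Theorem 1.** *Suppose that $\lambda\in\mathcal A(\varphi,M)$, and put $\widehat U=\mathcal R[\ln_+(Y/\ell^8)]$. Under any censoring law, with probability at least $1-\alpha$, the following statements hold simultaneously for all $r\ge0$ and $x>0$:*

1) $\lambda^{(r)}(x)\in I_r(x)$;

2) *if $x\lambda(x)\ge1/\ell$, then the length of $I_r(x)$ satisfies*

$$\min\Big\{1,\frac{x^r|I_r(x)|}{\lambda(x)}\Big\}\le C\big(1+\widehat U(x)\big)^{2r}e^{-\widehat U(x)/2}. \tag{11}$$

*Proof.* On the event of Lemma 4 we have $\lambda\in\mathcal C_n$, which gives 1).

Let $\lambda_*\in\mathcal C_n$, and let $D$ be the holomorphic extension of $\Lambda_*-\Lambda$. Then $|D(t)|\le2\ell/\sqrt{Y(t)}$. Choose an integer $m\ge(1+\log_2M)/p$ and put

$$G(w)=\Big(\frac{4w^p}{(1+w^p)^2}\Big)^m,\qquad A(t)=C_0\,t\,\big(\lambda(t)+\lambda_*(t)\big).$$

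We have $G(1)=1$ and $0<G\le1$ on $(0,\infty)$. In $\Sigma$ we have $|G(w)|\le4^m\min(|w|,1/|w|)^{pm}$.

To bound $D(z)-D(t)$, integrate (3) along the axis from $t$ to $|z|$ and then along a circular arc. For a large enough $C_0\ge1$, this and (3) give

$$|D(z)-D(t)|\,|G(z/t)|\le A(t),\qquad|zD'(z)\,G(z/t)|\le A(t),\qquad z\in\Sigma. \tag{12}$$

We first bound $D'$ within the range of the data. Let $Y(t)\ge1$. The function $(D(z)-D(t))G(z/t)/A(t)$ is bounded by one in $\Sigma$. On $(0,t]$ it is bounded by $e^{-v}$, where $v=\ln_+\big(A(t)\sqrt{Y(t)}/(4\ell)\big)$.

The doubling bound and the inequality $\widehat\Lambda\le1+L\le\ell$ give $A(t)\le C(\Lambda(t)+\Lambda_*(t))\le C\ell$. Hence $v\le C\ell$. Lemma 2 with $k=1$ and $\psi=vI(\cdot\le t)$ yields, for some $C_1\ge1$,

$$t|D'(t)|\le C_1\ell^3/\sqrt{Y(t)}. \tag{13}$$

We now pass to the age $x$. Put $F(z)=zD'(z)G(z/x)/(C_1A(x))$. By (12), $|F|\le1$ in $\Sigma$. By (13) and $A(x)\ge1/\ell$, we have $|F(t)|\le\ell^4/\sqrt{Y(t)}$.

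Apply Lemma 2 with $\psi=\frac12\ln_+(Y/\ell^8)$ and $k\le r$. Leibniz's formula for $D'(z)=C_1A(x)F(z)/(zG(z/x))$ gives

$$x^r|\lambda_*^{(r)}(x)-\lambda^{(r)}(x)|\le C\big(\lambda(x)+\lambda_*(x)\big)\big(1+\widehat U(x)\big)^{2r}e^{-\widehat U(x)/2}.$$

If $\widehat U(x)$ exceeds a suitable constant, the case $r=0$ shows that $\lambda_*(x)\le2\lambda(x)$, and (11) follows. Otherwise (11) holds after increasing $C$. ∎

The next theorem gives the corresponding lower bound at each individual hazard rate.

**Theorem 2.** *Suppose that $\lambda\in\mathcal A(\varphi,M)$, $x>0$ and $r\ge0$. Under any censoring law there is $\lambda_1\in\mathcal N_n$ with*

$$|\lambda_1^{(r)}(x)-\lambda^{(r)}(x)|\ge c\,\lambda(x)\,x^{-r}e^{-U_+/2}. \tag{14}$$

*Consequently, if an interval estimator of $\lambda^{(r)}(x)$ has level $0.9$ on $\mathcal A(\varphi,2M)$, then with probability at least $1/2$ under $\lambda$ its length is at least the right side of* (14).

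*Proof.* Let $N=nL^5$ and $K=\ln N\le6L$. Apply Lemma 3 to $\psi=\frac12\ln_+(NH)$. With $b=4e^2K^4/N$, we obtain

$$|B(x)|\ge e^{-U_+/2-1},\qquad B^2(t)\le\min\{1,\ b/H(t)\}. \tag{15}$$

For $0<\varepsilon\le1/3$, put

$$\lambda_1(z)=\lambda(z)(1+\eta(z)),\qquad\eta(z)=\varepsilon B(z)\Big(\frac{z^p-x^p}{z^p+x^p}\Big)^r.$$

The function $\eta$ is real on $(0,\infty)$, and $|\eta|\le1/3$ in $\Sigma$. Hence $\lambda_1\in\mathcal A(\varphi,2M)$ and $\lambda/2\le\lambda_1\le2\lambda$. Also,

$$\lambda_1^{(r)}(x)-\lambda^{(r)}(x)=\varepsilon\,r!\,\big(p/(2x)\big)^r\lambda(x)B(x).$$

The function $H\lambda$ is the subdensity of the uncensored observations, and $\mathbf P(H(Z_1)\le y)\le y$. Therefore

$$\begin{aligned}\mathrm{KL}(\lambda,\lambda_1)&=\int_0^\infty\big(\eta-\ln(1+\eta)\big)H\lambda\,dt\le\varepsilon^2\,\mathbf EB^2(Z_1)\\&\le\varepsilon^2\int_0^1\min(1,b/y)\,dy\le\varepsilon^2b(1+K).\end{aligned} \tag{16}$$

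Since $nb(1+K)\le8e^26^5$, a small absolute constant $\varepsilon$ gives $\lambda_1\in\mathcal N_n$. This proves (14).

Under $\lambda$, an interval of level $0.9$ contains both $\lambda^{(r)}(x)$ and $\lambda_1^{(r)}(x)$ with probability at least $1-0.1-0.1-1/4>1/2$. ∎

## V. Mean-Square Error

**Theorem 3.** *Suppose that:*

1) *$\lambda\in\mathcal A(\varphi,M)$, and the censoring law is arbitrary;*

2) *$n\ge3$ and $x\lambda(x)\ge1/L$.*

*Then, for every $r\ge0$,*

$$c\,e^{-U_+}\le R_{n,r}(x)\le C(1+U_-)^{4r}e^{-U_-}. \tag{17}$$

*The upper bound is attained by the midpoint of $I_r(x)$, computed for the class $\mathcal A(\varphi,2M)$ with $\alpha=1/n$.*

*Proof.* The lower bound follows from (14) by Le Cam's two-point argument.

For the upper bound, let the data come from $\lambda_1\in\mathcal N_n$, and let $H_1$ be the corresponding probability of being at risk. The squared Hellinger distance is at most the Kullback–Leibler divergence, so $|\sqrt{nH_1}-\sqrt{nH}|\le1$. In particular, $H_1\ge H/4$ wherever $nH\ge4$.

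Represent $Y(t)$ as the number of $n$ independent uniform variables lying in $[0,H_1(t)]$. For a dyadic number $y=2^{-j}\ge16L/n$, Chernoff's inequality shows that fewer than $ny/2$ of them lie in $[0,y]$ with probability at most $n^{-2}$. There are at most $n$ such $y$. So, with probability at least $1-1/n$, we have $Y\ge nH_1/4$ wherever $nH_1\ge32L$.

On this event, $Y\ge nH/16$ wherever $nH\ge128L$. Since $\ell\le CL$, it follows that $\ln_+(nH/L^8)\le\ln_+(Y/\ell^8)+C$ everywhere. Thus

$$\widehat U(t)\ge U_{nL^{-8}}(t)-C\qquad\text{for all }t>0. \tag{18}$$

Moreover, $x\lambda_1(x)\ge1/(2L)\ge1/\ell$. By Theorem 1, the loss in (6) is bounded by the right side of (17) outside an event of probability $2/n$. That event contributes at most $2/n\le2e^{-U_-}$, because $U_-\le L$. ∎

Part 2) of Lemma 1 evaluates the exponents in (17) up to absolute factors for every $H$. In two cases we can find their exact asymptotics:

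**(A)** The function $-\ln H$ is finite and regularly varying at infinity with index $\kappa\in(0,\infty)$. Put $T_n=\sup\{t:H(t)\ge1/n\}$.

**(B)** The follow-up ends at $\tau=\sup\{t:H(t)>0\}<\infty$. Put $T_n=\tau$ and $\kappa=\infty$.

In both cases $\max_iZ_i/T_n\to1$ in probability. These conditions serve only to evaluate the risk. The estimator does not use them.

**Theorem 4.** *Suppose that:*

1) *$\lambda\in\mathcal A(\varphi,M)$ and the censoring law are fixed, and $\liminf_{t\to\infty}t\lambda(t)>0$;*

2) *case* (A) *or* (B) *holds;*

3) *$x_n=u_nT_n$ with $\inf_n u_n>0$.*

*Then, for every $r\ge0$,*

$$\ln R_{n,r}(x_n)\sim-V_\kappa(u_n)\ln n\to-\infty\qquad\text{if }u_n=o(L^{1/p}). \tag{19}$$

*If instead $\liminf u_nL^{-1/p}>0$, then $R_{n,r}(x_n)$ stays bounded away from zero.*

*Proof.* We claim that, whenever $\ln N\sim L$,

$$U_N(uT_n)=(1+o(1))\,L\,V_\kappa(u)\qquad\text{uniformly in }u>0. \tag{20}$$

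Put $\psi_n(u)=L^{-1}\ln_+(NH(uT_n))$ and fix a small $\varepsilon>0$.

In case (A), regular variation gives $L^{-1}\ln(NH(uT_n))\to1-u^\kappa$. By monotonicity, the convergence is uniform on $[0,2]$. So, for large $n$ and all $u>0$,

$$(1-\varepsilon-u^\kappa)_+\le\psi_n(u)\le(1+\varepsilon-u^\kappa)_+.$$

By Lemma 1, the majorants of the two outer functions are $(1\mp\varepsilon)V_\kappa\big((1\mp\varepsilon)^{-1/\kappa}u\big)$.

In case (B), for large $n$,

$$(1-\varepsilon)I(u\le1-\varepsilon)\le\psi_n(u)\le(1+\varepsilon)I(u\le1).$$

The majorants of the outer functions are $(1-\varepsilon)V_\infty(u/(1-\varepsilon))$ and $(1+\varepsilon)V_\infty(u)$.

In either case, part 1) of Lemma 1 gives $\omega_1(q)\le V_\kappa(qu)/V_\kappa(u)\le1$ for $q\ge1$. Since $\omega_1(q)\to1$ as $q\downarrow1$, the claim (20) follows.

Conditions 1) and 3) ensure that $x_n\lambda(x_n)\ge1/L$ for large $n$. By (8), the quantity $LV_\kappa(u_n)$ tends to infinity in the first regime and is bounded in the second. Now apply (17). ∎

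Thus consistent extrapolation is possible up to the order $T_n(\ln n)^{2\varphi/\pi}$, and not at that order. For $\kappa=p=1$, evaluating (7) gives formula (2).

In case (A), the exponent changes its form at $u_0=m_\rho^{1/\kappa}<1$. Before the age $u_0T_n$, the optimal MSE is the reciprocal of the expected number at risk, up to a factor $n^{o(1)}$. After that age it is polynomially smaller than this reciprocal. Extrapolation therefore becomes useful well before the data run out.

For Pareto tails there is no such range beyond the data. Suppose that $s(t)=(1+t)^{-\gamma}$ and there is no censoring. In the proof of Theorem 2, replace $B$ by $(z^p/(z^p+x^p))^m$ with $2pm>\gamma$. Then $B(x)=2^{-m}$ and $\mathbf EB^2(Z_1)=O(x^{-\gamma})$. So $R_{n,r}(x)$ is bounded away from zero for $x\ge n^{1/\gamma}$, which is the order of the last failure.

## VI. Estimation of Very Small Reliabilities

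Call the reliability at $x_n$ *estimable* if some estimator $\hat s$ satisfies $\hat s/s_1(x_n)\to1$ in probability, uniformly over $\lambda_1\in\mathcal N_n$. Here $s_1=e^{-\Lambda_1}$. This property has a sharp threshold.

**Theorem 5.** *Suppose that:*

1) *$\lambda\in\mathcal A(\varphi,M)$ is fixed, and $\Lambda$ is regularly varying with index $\rho p$, where $0<\rho<\infty$;*

2) *either there is no censoring, or the censoring law is fixed and case* (B) *holds;*

3) *$x_n=T_n(\gamma L/\ln L)^{1/p}$ with a fixed $\gamma>0$.*

*Then the reliability at $x_n$ is estimable for $\gamma<\gamma^*$ and is not estimable for $\gamma>\gamma^*$, where*

$$\gamma^*=\frac{\rho\,m_\rho^{1/\rho}}{\pi(1+\rho)^2}\ \text{ without censoring},\qquad\gamma^*=\frac1{\pi\rho}\ \text{ in case (B)}.$$

*Proof.* Without censoring we are in case (A) with $\kappa=\rho p$, and we put $d=1+\rho$. In case (B), put $d=\rho$. In both cases $\gamma^*=a_\kappa/(2d)$. Potter's bounds for regularly varying functions [17], together with (8) and (20), give

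$$\Lambda(x_n)=L^{d+o(1)},\qquad e^{-U_N(x_n)/2}=L^{-a_\kappa/(2\gamma)+o(1)}\quad\text{if }\ln N\sim L. \tag{21}$$

Also, $t\lambda(t)\ge(\Lambda(2t)-\Lambda(t))/M\to\infty$.

Let $\gamma<\gamma^*$. Use the set $\mathcal C_n$ of Theorem 3, and fix $x_0>0$ with $H(x_0)>0$. On the event used in that proof, (11), (18) and the monotonicity of $\widehat U$ bound $|\lambda_*-\lambda_1|$ on all of $[x_0,x_n]$. Integrating, we get for every $\lambda_*\in\mathcal C_n$ and all large $n$

$$|\Lambda_*(x_n)-\Lambda_1(x_n)|\le\frac{2\ell}{\sqrt{Y(x_0)}}+C\Lambda(x_n)\exp\big(-U_{nL^{-8}}(x_n)/2\big).$$

Both terms tend to zero, the second by (21). So $\hat s=\sup_{\mathcal C_n}e^{-\Lambda_*(x_n)}$ has the required property.

Let $\gamma>\gamma^*$. Choose $\theta<1$ with $\gamma\theta^p>\gamma^*$. Take the alternative $\lambda_1=\lambda(1+\varepsilon B)$ of Theorem 2 for $r=0$ at the point $\theta x_n$.

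With $N=nL^5$, the zeros of $B$ lie in $(0,T]$, where $T=\sup\{t:NH(t)>1\}\sim T_n$. On $(T,\infty)$ the function $B$ is positive and nondecreasing. By (15) and (21), with $\gamma\theta^p$ in place of $\gamma$,

$$\int_T^{x_n}\lambda B\,dt\ge B(\theta x_n)\big(\Lambda(x_n)-\Lambda(\theta x_n)\big)\ge L^{\delta}$$

for some $\delta>0$ and all large $n$.

The contribution of $(0,T]$ is smaller. In case (B), $\int_0^T\lambda|B|\,dt\le\Lambda(\tau)$. Without censoring, (15) and the substitution $v=\Lambda(t)$ give

$$\int_0^T\lambda|B|\,dt\le\int_0^{\ln N}\min\big(1,\sqrt b\,e^{v/2}\big)\,dv\le2+\ln(bN)=O(\ln L).$$

Hence $\Lambda_1(x_n)-\Lambda(x_n)\to\infty$. The laws of the two samples are within $1/4$ in total variation, so no estimator has vanishing relative error under both. ∎

For $\rho=p=1$ and no censoring, we obtain $\gamma^*=1/(2\pi^2)$, as stated in the Introduction.

## VII. Completely Monotone Hazard Rates

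The constants $\varphi$ and $M$ can be replaced by a qualitative assumption. Let $\mathcal M$ be the class of completely monotone hazard rates

$$\lambda(t)=\int_{[0,\infty)}e^{-\xi t}\,\sigma(d\xi),\qquad\sigma\ge0,$$

that are integrable at zero. They describe exponential lifetimes whose random rate is infinitely divisible [18], as in the gamma, inverse Gaussian and stable frailty models.

In this section $p=1$, and $\mathcal M$ replaces the analytic class both in (4) and in the definition of $\mathcal N_n$. The estimators then have no tuning constants.

**Theorem 6.** *Suppose that $\lambda\in\mathcal M$ and the censoring law is arbitrary.*

1) *The intervals $I_r(x)$ have simultaneous level $1-\alpha$. If $x\lambda(x)\ge1/L$, then*

$$R_{n,r}(x)\le C_r\Big(\frac{\Lambda(x)}{x\lambda(x)}\Big)^2(1+U_-)^{4r+4}e^{-U_-}.$$

2) *If $\lambda(t)=\beta t^{\beta-1}$ with $0<\beta<1$, then for all $x>0$*

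$$R_{n,r}(x)\ge c_{\beta,r}(1+U_+)^{-2}e^{-U_+}.$$

*At these Weibull laws, Theorems 4 and 5 remain valid for the class $\mathcal M$.*

*Proof.* 1) The level follows from Lemma 4. For $\operatorname{Re}z>0$,

$$|1-e^{-\xi z}|\le\min(2,\xi|z|)\le4(1-e^{-\xi|z|}).$$

Together with the concavity of $\Lambda$, this gives $|\Lambda(z)|\le4\Lambda(|z|)\le4|1+z/x|\Lambda(x)$ for every member of $\mathcal M$.

Let $\lambda_1,\lambda_*\in\mathcal C_n$ with $\Lambda_1(x)\ge1/\ell$. The last condition holds for $\lambda_1\in\mathcal N_n$, since $\Lambda_1(x)\ge x\lambda_1(x)\ge1/(2L)$. The function

$$F(z)=\frac{\Lambda_*(z)-\Lambda_1(z)}{4(1+z/x)\big(\Lambda_*(x)+\Lambda_1(x)\big)}$$

is bounded by one in the half-plane and by $\ell^4/\sqrt{Y}$ on the axis. Lemma 2 and Leibniz's formula give

$$x^k|(\Lambda_*-\Lambda_1)^{(k)}(x)|\le C_k\big(\Lambda_*(x)+\Lambda_1(x)\big)\big(1+\widehat U(x)\big)^{2k}e^{-\widehat U(x)/2}. \tag{22}$$

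For large $\widehat U(x)$, the case $k=0$ shows that $\Lambda_*(x)\le2\Lambda_1(x)$. Take $k=r+1$ and finish as in Theorems 1 and 3.

2) Here the constants may depend on $\beta$. Take $B$ from (15), and put

$$Q(w)=\frac{w^2(w-1)^r}{(w+1)^{4+r}},\qquad P(z)=\lambda(x)\,Q(z/x)\,B(z).$$

The function $P$ is continuous in the closed half-plane and is $O(|z|^{-2})$ at infinity. Cauchy's formula gives

$$P(z)=\int_0^\infty e^{-\xi z}k(\xi)\,d\xi,\qquad k(\xi)=\frac1{2\pi}\int_{-\infty}^\infty P(iy)e^{i\xi y}\,dy.$$

The function $k$ is real, and $|k|\le Cx\lambda(x)$.

For $y\ne0$ we have $|B(iy)|=1$ and $|B'(iy)|\le\sum_j2t_j/(t_j^2+y^2)$. Also, $|Q(iy/x)|=x^2y^2/(x^2+y^2)^2$. Bounding $t_j^2+y^2$ below by each of its terms, and then using (10), we find

$$\int_{-\infty}^\infty|Q(iy/x)B'(iy)|\,dy\le\pi\sum_j\min\Big(\frac{t_j}x,\frac x{t_j}\Big)\le-\frac\pi2\ln|B(x)|\le C(1+U_+).$$

Since $Q'$ is integrable on the imaginary axis, integration by parts yields $\xi|k(\xi)|\le C\lambda(x)(1+U_+)$. The two bounds on $k$ combine to

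$$|k(\xi)|\le C(1+U_+)\min\big(x^\beta,\ x^{\beta-1}/\xi\big)\le C(1+U_+)\,\xi^{-\beta}.$$

The measure $\sigma$ of the Weibull hazard has density $\beta\xi^{-\beta}/\Gamma(1-\beta)$. So, for a small constant $\varepsilon$, the function

$$\lambda_1=\lambda+\varepsilon(1+U_+)^{-1}P$$

is completely monotone.

On the axis, $|P|\le\lambda|B|$, because $w^{1-\beta}|Q(w)|\le1$ for $w>0$. Hence (16) applies, and $\lambda_1\in\mathcal N_n$. Finally, $P^{(r)}(x)=r!\,2^{-4-r}x^{-r}\lambda(x)B(x)$, and the two-point argument gives the lower bound.

At a Weibull law, $\Lambda(x)/(x\lambda(x))=1/\beta$. The new bounds thus differ from (17) only by constants and powers of $1+U_\pm$, so the proof of Theorem 4 is unchanged.

In Theorem 5, estimability follows from (22) with $k=0$. For the converse, construct $P$ with $r=0$ at the point $\theta x_n$. It is positive on $(T,\infty)$, satisfies $P\ge c_\theta\lambda B$ on $[\theta x_n,x_n]$, and satisfies $|P|\le\lambda|B|$ on $(0,T]$. Since $1+U_+=O(\ln L)$ at that point, we again have $\Lambda_1(x_n)-\Lambda(x_n)\to\infty$. ∎

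## VIII. Conclusion

The analysis of the estimators based on (4) leads to the following conclusions.

1. In the classes $\mathcal A(\varphi,M)$, the attainable accuracy for the hazard rate and its derivatives is governed by the single function (5). This holds before and after the last observation, under any independent censoring, with the logarithmic margins and the restriction on $x\lambda(x)$ stated in Theorem 3.

2. For Weibull-type tails, and for finite follow-up under the conditions of Theorem 4, consistent estimation extends past the data by any factor $o((\ln n)^{2\varphi/\pi})$, and no further. For Weibull-type lifetimes, estimation of the reliability function has the sharp threshold of Theorem 5.

3. Complete monotonicity alone yields interval estimators of guaranteed level on the whole half-line. At Weibull laws of shape less than one, it gives the same exponents as analyticity in the half-plane.

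The powers of $\ln n$ in (17) have not been optimized, and the asymptotic thresholds are approached very slowly. For moderate samples, the main practical message is therefore the lower bound. An extrapolated interval much shorter than the bound (14) can be valid only under assumptions stronger than those made here.

## References

[1] Fuks, I., Koshkin, G.: Smooth kernel estimators of the hazard rate function and its first and second derivatives. IEEE conference proceedings (2016)

[2] Tanner, M.A., Wong, W.H.: The estimation of the hazard function from randomly censored data by the kernel method. Ann. Statist. 11, 989–993 (1983)

[3] Müller, H.-G., Wang, J.-L.: Hazard rate estimation under random censoring with varying kernels and bandwidths. Biometrics 50, 61–76 (1994)

[4] Belitser, E.: Efficient estimation of analytic density under random censorship. Bernoulli 4, 519–543 (1998)

[5] Ibragimov, I.: Estimation of analytic functions. In: State of the Art in Probability and Statistics. IMS Lecture Notes Monogr. Ser. 36 (2001)

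[6] de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer, New York (2006)

[7] Demanet, L., Townsend, A.: Stable extrapolation of analytic functions. Found. Comput. Math. 19, 297–331 (2019)

[8] Trefethen, L.N.: Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915 (2020)

[9] Brown, H.J., Grabovsky, Y.: On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178 (2024)

[10] Batenkov, D., Demanet, L., Mhaskar, H.N.: Stable soft extrapolation of entire functions. Inverse Problems 35, 015011 (2019)

[11] Fisher, S.D., Micchelli, C.A.: The n-width of sets of analytic functions. Duke Math. J. 47, 789–801 (1980)

[12] Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer, Berlin (1997)

[13] Buyarov, V.S., Rakhmanov, E.A.: Families of equilibrium measures in an external field on the real axis. Sb. Math. 190, 791–802 (1999)

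[14] Ransford, T.: Potential Theory in the Complex Plane. Cambridge Univ. Press (1995)

[15] Armitage, D.H., Gardiner, S.J.: Classical Potential Theory. Springer, London (2001)

[16] Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N.: Statistical Models Based on Counting Processes. Springer, New York (1993)

[17] Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge Univ. Press (1987)

[18] Schilling, R.L., Song, R., Vondraček, Z.: Bernstein Functions: Theory and Applications, 2nd ed. De Gruyter, Berlin (2012)
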